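# CONVERGENCE OF SYMMETRIC AND FAILURE OF HIERARCHIC BIGRADIENT LEARNING FOR TAME CRITERIA

Claude

*Autonomous unpublished manuscript*

The bigradient algorithm of Wang and Karhunen combines a noisy gradient step for one criterion with an exact gradient step for another. We ask whether the weights converge to a single point when the first gain decays like $k^{-a}$, $1/2<a\le1$, while the second may stay constant. For tame criteria, such as analytic or semialgebraic ones, we prove that bounded runs converge almost surely, under a moment condition on the noise and the usual curvature bound on the second gain. The first criterion need only be Lipschitz, and the critical set of the second, which is smooth, may be singular. It follows that the symmetric network with an analytic nonlinearity, started near orthonormality with a small Hebbian gain, converges for all bounded i.i.d. inputs. The corresponding statement for the hierarchic network is false. With $m$ neurons and $1/2<a\le1-1/(2m)$, we construct bounded inputs and orthonormal initial weights for which the tanh and sign rules fail to converge with probability arbitrarily close to one.

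## 1. Introduction

Hebbian networks for principal and minor component analysis (PCA and MCA) must keep their weight vectors apart. This can be done symmetrically, or hierarchically, so that each neuron is orthogonalized against its predecessors only [20, 23]. Wang and Karhunen [26] treated both cases with a *bigradient* algorithm. One gradient term learns from the data and a second restores orthonormality. They also proposed the construction as a way of optimizing two general criteria together.

Their analysis covers the averaged differential equation for a linear learning function. They point out that a complete convergence theorem for the discrete algorithm is missing, and that the nonlinear case is very difficult. That case is the one needed for robust estimation and source separation. Its equilibria are unknown and may form continua, so that approaching the set of equilibria does not imply convergence.

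For a single criterion, convergence to one point is usually derived from the Kurdyka–Łojasiewicz inequality [2, 18]. With noise and gains $k^{-a}$, Tadić [25] obtained it for analytic criteria when $a>3/4$. Dereich and Kassing [10] reached $a>2/3$, with more general drifts and fewer noise moments than we allow. For nonsmooth tame criteria the limit points are critical [9], and Lai and Song [19] proved convergence of bounded noiseless runs for gains of order $1/k$; see also [8].

For two criteria with a vanishing relative weight there is a convex theory [4], and there are nonconvex stationarity bounds for related algorithms [3]. The landing algorithm [1] uses the same orthonormality criterion as [26]. A noiseless hierarchic algorithm for the linear eigenproblem is known to converge globally [15].

This paper shows that the two architectures differ in a basic way. We first prove convergence for two general tame criteria, allowing noise, nonsmoothness and a constant second gain at the same time. This gives convergence of the symmetric network near its constraint set, with no eigenvalue gap or other nondegeneracy assumption. We then show that a hierarchy can amplify sampling noise from one neuron to the next. For every $a\in(1/2,1)$, a sufficiently deep hierarchy can fail to converge, although its gains satisfy the Robbins–Monro conditions.

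Section 2 states the general theorem, and Sec. 3 treats the two networks. Examples are given in Sec. 4 and conclusions in Sec. 5. The proofs are in Appendices A and B.

## 2. The Bigradient Algorithm for Two General Criteria

### 2.1. *The optimization problem*

We wish to make $J_1(w)$ small among the points $w\in\mathbb R^n$ that minimize $J_2(w)$. For $k\ge k_0$, the algorithm is

$$w_{k+1}=w_k-\alpha_k[\nabla J_1(w_k)+\xi_k]-\gamma_k\nabla J_2(w_k),\tag{1}$$

where $\xi_k$ is sampling noise and

$$\alpha_k=\alpha k^{-a},\qquad \gamma_k=\gamma k^{-b},\qquad \alpha,\gamma>0,\quad \tfrac12<a\le1,\quad b\ge0.$$

The experiments in [26] use a constant second gain, which is the case $b=0$.

A set or function is called *tame* if it is definable in the polynomially bounded o-minimal structure $\mathbb R_{\rm an}^{\mathbb R}$ [12]. This class contains semialgebraic functions, analytic functions restricted to compact boxes, and real powers. It is closed under composition and differentiation, and under suprema and limits in a real variable.

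Let $O$ be a bounded open tame set. We make three assumptions.

**(A1)** $J_1$ is tame and Lipschitz on $O$. The symbol $\nabla J_1$ denotes a bounded tame vector field such that $(J_1\circ w)'=\nabla J_1(w)\cdot w'$ along every tame curve, with finitely many exceptions. The ordinary gradient qualifies. So do tame selections of Clarke subgradients and their sums [6, 7].

**(A2)** $J_2$ is tame and $C^2$, and is bounded on $O$ together with its first two derivatives. For some $c_0\in(0,1]$ and all large $k$, we have $\gamma_k\nabla^2J_2\preceq(2-2c_0)I$ on $O$. The last condition is automatic if $b>0$.

**(A3)** Given the past $\mathcal F_k$, the noise satisfies $E\{\xi_k|\mathcal F_k\}=0$ and $E\{|\xi_k|^q|\mathcal F_k\}\le C$ for some $q>2/(2a-1)$.

### 2.2. *Asymptotic solutions*

**Theorem 1**

*Assume (A1)–(A3). Almost surely on the event that the segments $[w_k,w_{k+1}]$ lie in $O$ for all large $k$, the sequence (1) converges to a point $w_*$.*

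*If also $b<a$ and $w_*\in O$, then $\nabla J_2(w_*)=0$, and*

$$\limsup_{k\to\infty}\ \tau\cdot\nabla J_1(w_k)\ge0\tag{2}$$

*for every vector $\tau$ such that $\tau\cdot\nabla J_2(w)\le o(|\nabla J_2(w)|)$ as $w\to w_*$.*

Condition (2) is a multiplier rule that needs no constraint qualification.

When $b=0$ the steps for $J_2$ do not become small, so the usual approximation by a differential equation is unavailable. Moreover, the valleys of $\alpha_kJ_1+\gamma_kJ_2$ move with $k$ and can become arbitrarily narrow. The main step of the proof is an energy inequality whose constant is independent of their steepness (Lemma 3).

## 3. The Bigradient Algorithm for Several Neurons

Let the inputs $x_k\in\mathbb R^n$ be bounded, independent and identically distributed. The columns of the $n\times m$ matrix $W$ are the weight vectors. Let $f$ be the cost function and $g=f'$ the learning function, applied componentwise. We keep $\alpha_k$ as above and fix $0<\gamma<1$. The signs $+$ and $-$ below give robust PCA and MCA, respectively.

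### 3.1. *The symmetric case*

The symmetric algorithm of [26] is

$$W_{k+1}=W_k\pm\alpha_kx_k\,g(x_k^TW_k)+\gamma W_k(I-W_k^TW_k).\tag{3}$$

It is the case $J_1=\mp\sum_jE\{f(x^Tw(j))\}$, $J_2=\frac14\|I-W^TW\|_F^2$ of (1).

**Theorem 2**

*Suppose that one of the following holds:*

*(i) $f$ is real analytic on $\mathbb R$;*

*(ii) $f(t)=|t|$, and $E|w^Tx|$ is analytic for $w\ne0$;*

*(iii) $f(t)=|t|$, and $x$ takes finitely many values.*

*If $k_0$ is large enough and $W_{k_0}$ is close enough to orthonormal, then (3) stays bounded and converges almost surely to a matrix $W_*$ with $W_*^TW_*=I$. In cases (i) and (ii), $W_*$ is a critical point of $J_1$ under this constraint.*

### 3.2. *The hierarchic case*

Let $\mathrm{upper}[\cdot]$ delete the entries below the diagonal. The hierarchic algorithm is

$$W_{k+1}=W_k\pm\alpha_kx_k\,g(x_k^TW_k)+\gamma W_k\,\mathrm{upper}[I-W_k^TW_k].\tag{4}$$

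**Theorem 3**

*Let $f(t)=|t|$, or let $f$ be even, real analytic and not a polynomial. Fix either sign in (4), and let*

$$n\ge2m,\qquad \frac12<a\le1-\frac1{2m}.\tag{5}$$

*There are an input distribution, with a positive polynomial density on a sphere, and orthonormal initial matrices $W_{k_0}$, such that*

$$P\{W_k\text{ does not converge}\}\to1\qquad\text{as }k_0\to\infty.$$

*For large $k_0$ these runs are bounded and satisfy $W_k^TW_k\to I$. With the same inputs, gains and initial matrices, the symmetric algorithm (3) converges almost surely.*

### 3.3. *The source of the difference*

The following informal calculation explains (5). The noise remaining after step $k$ has total size about $k^{1/2-a}$, and the accumulated gain is about $k^{1-a}$. In a sufficiently flat valley, the first neuron keeps fluctuating on the first of these scales.

The constraint turns this fluctuation into a force on the second neuron. That neuron integrates the force, which multiplies the amplitude by $k^{1-a}$, and it does not act back on the first. At neuron $m$ the amplitude is

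$$k^{1/2-a}\,k^{(m-1)(1-a)}=k^{m(1-a)-1/2}.$$

This fails to vanish exactly when $a\le1-1/(2m)$. In the symmetric network all neurons share one energy, and Lemma 3 excludes such amplification.

## 4. Examples

**Example 1.** The separation experiment in [26] uses (3) with $g=\tanh$ and $\gamma=0.9$. With decreasing $\alpha_k$ and bounded i.i.d. inputs, Theorem 2 applies whether or not the data follow a mixing model. The hierarchic version can fail for $a\le3/4$ with two neurons, and for $a\le0.95$ with ten.

**Example 2.** Take $J_2=0$ and bounded noise. Theorem 1 shows that bounded stochastic gradient runs on analytic criteria converge for every $a\in(1/2,1]$. The same holds for tame subgradient selections of Lipschitz semialgebraic criteria.

**Example 3.** The condition $a>1/2$ is needed in Theorem 2. Let $m=1$ and $g(t)=t$, and let $x$ be uniform on the unit circle. The angle of the weight vector is a martingale whose increments are $O(\alpha_k)$, with conditional variances of order $\alpha_k^2$. It diverges when $0<a\le1/2$.

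## 5. Conclusions

Under the stated conditions, bigradient learning converges to a single point for tame criteria throughout the range $1/2<a\le1$. The *upper* operator can destroy this property, and no exponent in $(1/2,1)$ protects hierarchies of every depth.

The counterexamples use degenerate equilibria by design. We have not determined whether (4) always converges when $a>1-1/(2m)$. We also do not claim that the limits in Theorems 1 and 2 are local minima.

## Appendix A

Constants $c,C>0$ may change from line to line.

### A.1. *Tools*

We use definable choice, uniform finiteness, monotonicity and $C^1$ cell decomposition [12], together with the following facts.

**(T1)** A tame function $\phi(t)$ that is not eventually zero is asymptotic to a nonzero multiple of some $t^r$, and $t\phi'/\phi\to r$ [12]. A bounded one therefore has $\phi'=O(t^{-1-\delta})$ for some $\delta>0$. Power asymptotics also hold on each side of a finite point.

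**(T2)** For a tame function $\phi(p,y)$ with $y\in\mathbb R$, there are a constant $C$ and a tame family of finite sets $B_p$ such that $|\partial_y\phi|\le C|\phi|/\mathrm{dist}(y,B_p)$.

Indeed, the preparation theorem [13] writes $\phi$, on finitely many pieces, as $A(p)|y-y_0(p)|^r$ times a factor in $[1/2,3/2]$. Put into $B_p$ the centers $y_0(p)$, the endpoints of the pieces, and enough points to make $\partial_y\phi$ continuous and monotone in between. If $d=\mathrm{dist}(y,B_p)$, then $\phi$ varies by a bounded factor on $[y-d/2,y+d/2]$. One of the two difference quotients at $y$ gives the bound.

**(T3)** Consider a tame family of nonempty compact subsets of a fixed ball, each of dimension less than $d$. Every Hausdorff limit of its members is tame and has dimension less than $d$ [11].

**(T4)** Assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If every set of at most $2^n$ points admits a $\Lambda$-Lipschitz selection, then the whole space admits a $C(n)\Lambda$-Lipschitz selection. This is the theorem of Fefferman and Shvartsman [14, Theorem 1.1].

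Fact (T4) takes the place of the Lipschitz stratifications [21] used in [19]. We also use Young's summation argument [27], a compactness argument in the manner of [5], and the level-crossing argument behind Zygmund's monotonicity criterion [22].

Choose $a'\in(1/2,a)$ with $q(a-a')>1$. Let $T$ be a power of two and $I\subset[T,4T)$ a dyadic interval. Burkholder's inequality gives

$$P\Big\{\Big|\sum_{k\in I}\alpha_k\xi_k\Big|>T^{-a'}|I|^{1/2}\Big\}\le CT^{-q(a-a')}.$$

There are $O(T)$ such intervals. By the Borel–Cantelli lemma and dyadic decomposition, almost surely

$$\Big|\sum_{i\le k<j}\alpha_k\xi_k\Big|\le Ci^{-a'}(j-i)^{1/2},\qquad i<j\le2i.\tag{6}$$

We fix a run that satisfies (6) and whose segments eventually lie in $O$. Choose $\theta\in(1/2,a')$ and put

$$\nu=2\theta-1,\qquad\varepsilon=(a'-\theta)/2,\qquad\kappa=c_0/2.$$

An *energy* is a function, considered for large $t$, of the form

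$$u(w,t)=\alpha t^{1-a}J_1(w)+\gamma t^{1-b}J_2(w)-c(t),$$

where $c(t)$ is tame and $O(t)$. Then $u=O(t)$ and $\partial_tu=O(1)$, and (1) reads

$$w_{k+1}=w_k-k^{-1}\nabla u(w_k,k)-\alpha_k\xi_k.$$

Given $u$, let $\mathcal U$ be the tame family of its rescalings

$$U(w,s)=A_1u(\bar w+A_2w,\,T+Ls)+A_3,\qquad 0\le s\le1,\quad A_1,A_2,L>0.$$

Their gradients are defined by the formal chain rule.

### A.2. *Moving finitely many points*

A *tuple* is a list of $2^n$ points $(w_i,s_i)$ in the domain of $U$. A *$\Lambda$-motion* of the tuple is a list $(v_i,\omega_i)\in\mathbb R^n\times\mathbb R$ with

$$|v_i-v_j|\le\Lambda|w_i-w_j|,\qquad|\omega_i-\omega_j|\le\Lambda|s_i-s_j|,\qquad|\omega_i|\le\Lambda.$$

Its *rates* are $\dot U_i=v_i\cdot\nabla U+\omega_i\partial_sU$, evaluated at $(w_i,s_i)$. The motion *follows* a vector $(\tau,\tau_0)$ at a point $(\bar w,\bar u)\in\mathbb R^{n+1}$ if

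$$|v_i-\tau|\le\Lambda|w_i-\bar w|,\qquad|\dot U_i-\tau_0|\le\Lambda|U(w_i,s_i)-\bar u|.$$

**Lemma 1.** *Let $U_p\in\mathcal U$ and the $C^1$ curves $y\mapsto z(p,y)\in\mathbb R^{n+1}$ depend tamely on $p$. There are a constant $C$ and a tame family of finite sets $B_p$ with the following property. For $y\notin B_p$, every tuple has a $C/\mathrm{dist}(y,B_p)$-motion following $\partial_yz$ at $z(p,y)$.*

*Proof.* Write $z=(\bar w,\bar u)$. First take one tuple that depends tamely on $(p,y)$. Apply (T2) to the coordinates of

$$w_i-w_j,\quad w_i-\bar w,\quad s_i-s_j,\quad s_i,\quad U_p(w_i,s_i)-\bar u,$$

and add to $B_p$ the points where the chain rule fails. The $y$-derivative of the tuple is then a motion of the required kind.

Now let $\Lambda^*(p,y)$ be the supremum, over all tuples, of the infimum of the admissible constants. Using an extra parameter $M$, choose tamely a tuple that needs at least $\min(\Lambda^*/2,M)$. The first paragraph gives

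$$\min(\Lambda^*/2,M)\le C/\mathrm{dist}(y,B_{p,M}),$$

where $C$ and the cardinality of $B_{p,M}$ are bounded independently of $M$. Hence $\Lambda^*(p,\cdot)$ cannot be infinite on an interval, and it is finite outside a finite set. There we choose a tuple that needs at least $\Lambda^*/2$, and apply the first paragraph again. ∎

### A.3. *A uniform energy inequality*

Take $U\in\mathcal U$, points $w_0,\dots,w_\ell$ and weights $\rho_k\in[1/2,1]$. Write

$$s_k=k/\ell,\quad U_k=U(w_k,s_k),\quad g_k=\nabla U(w_k,s_k),$$

$$G_{ij}=\frac1\ell\sum_{i\le k<j}\rho_kg_k,\qquad D_{ij}=U_j-U_i+\kappa\frac{|w_j-w_i|^2}{s_j-s_i}.$$

These data form a *block with error $\sigma>0$* if the following hold.

**(B1)** $|w_j-w_i+G_{ij}|\le\sigma(s_j-s_i)^\theta$ for all $i<j$.

**(B2)** $D_{k,k+1}\le\sigma^2\ell^{-\nu}$ for all $k$.

**(B3)** For every tuple of points $(w_k,s_k)$ of the block, there are vectors $\zeta_k$ with

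$$|\zeta_k|\le\sigma,\qquad|\zeta_k-\zeta_l|\le|w_k-w_l|+\sigma|s_k-s_l|,\qquad|\partial_sU(w_k,s_k)+\zeta_k\cdot g_k|\le\sigma^2.$$

Blocks can be rescaled. Restrict to a time interval of length $\mu$, stretch it to $[0,1]$, divide distances by $h$, and multiply $U$ by $\mu/h^2$. The result is a block with error $\sigma\mu^\theta/h$, whose vectors in (B3) are $\mu\zeta_k/h$. Each $D_{ij}$ is multiplied by $\mu/h^2$.

**Lemma 2.** *Suppose that a block satisfies $D_{kl}\le A(s_l-s_k)^\nu$ for all $k<l$, where $A\ge\sigma^2$. Fix $i<j$ and put*

$$\mu=s_j-s_i,\qquad E=A\mu^\nu+|U_j-U_i|,\qquad r=\ell^{-1}\sum_{i\le k<j}\rho_k.$$

*Then, for $i\le k\le j$,*

$$|U_k-U_i|\le E,\qquad|w_k-w_i|^2+|G_{ij}|^2\le C\mu E.\tag{7}$$

*Suppose also that every tuple of these points has a $\Lambda$-motion with all $v_k$ in a fixed closed ball $\mathcal K$ and $|\dot U_k-\beta|\le e$. Then some $v\in\mathcal K$ satisfies*

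$$|v\cdot G_{ij}-\beta r|\le\mu e+C\Lambda(\mu E+\sigma^2).\tag{8}$$

*Proof.* The bounds on $D_{ik}$ and $D_{kj}$, together with (B1), give (7).

For a tuple, set $V_k=v_k-\omega_k\zeta_k$. Then

$$\mathrm{dist}(V_k,\mathcal K)\le\Lambda\sigma,\qquad|V_k\cdot g_k-\beta|\le e+\Lambda\sigma^2,\tag{9}$$

and $V$ is $2\Lambda$-Lipschitz for the metric $|w_k-w_l|+\sigma|s_k-s_l|$. The conditions (9) define compact convex sets. By (T4), they can be met for all $i\le k\le j$ by a single $C\Lambda$-Lipschitz choice of $V_k$.

Halve the index interval repeatedly, as evenly as possible, until single steps remain. Generation $p$ has at most $2^p$ intervals $[k,l]$, each of duration at most $2^{1-p}\mu$. On each of them,

$$\kappa|w_l-w_k|^2\le2^{1-p}\mu\,[A(s_l-s_k)^\nu+U_k-U_l].$$

The values of $U$ telescope. Using (B1) as well, we obtain

$$\sum_{\text{generation }p}\big(|w_l-w_k|^2+\sigma^2(s_l-s_k)^2+|G_{kl}|^2\big)\le C\mu E\,2^{-p\nu}.$$

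By the Cauchy–Schwarz inequality, the sums $\sum V_k\cdot G_{kl}$ for two successive generations differ by at most $C\Lambda\mu E2^{-p\nu}$. Since $\nu>0$,

$$\Big|\frac1\ell\sum_{i\le k<j}\rho_kV_k\cdot g_k-V_i\cdot G_{ij}\Big|\le C\Lambda\mu E.$$

Now (8) follows from (9), (7) and $\sigma|G_{ij}|\le\sigma^2+|G_{ij}|^2$. ∎

**Lemma 3.** *There is a constant $A_0$, depending only on $\mathcal U$, $\theta$ and $\kappa$, such that every block satisfies $D_{ij}\le A_0\sigma^2(s_j-s_i)^\nu$ for all $i<j$.*

*Proof.* Suppose that the maximum of $D_{ij}/[\sigma^2(s_j-s_i)^\nu]$ tends to infinity along a sequence of blocks. Restrict each block to a maximizing interval. Then translate and rescale it so that

$$w_0=0,\qquad U_0=0,\qquad\max(D_{0\ell},-U_\ell)=1.\tag{10}$$

Now $D_{0\ell}>0$, $D_{ij}\le(s_j-s_i)^\nu$, and $\sigma^2/D_{0\ell}\to0$. In particular $\sigma\to0$. The quantity $D$ is subadditive, so (B2) gives $D_{0\ell}\le\sigma^2\ell^{1-\nu}$. Hence $\ell\to\infty$.

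By (7), all $w_k$ and $U_k$ are bounded. Take limits along a fixed nonprincipal ultrafilter, and let $z(s)=(w(s),U(s))$ be the limit of $(w_{\lfloor s\ell\rfloor},U_{\lfloor s\ell\rfloor})$. The path $w$ is continuous, and $U(t)-U(s)\le(t-s)^\nu$ for $s<t$. We shall prove that

$$U(1)+|w(1)|^2\le0.\tag{11}$$

Since $U(1)+\kappa|w(1)|^2\ge0$ and $\kappa<1$, this forces $z(1)=0$, which contradicts (10).

*Choice of a time.* If (11) fails, then for some $\varepsilon_0>0$ the function

$$\phi(s)=U(s)+2w(1)\cdot w(s)-(|w(1)|^2+\varepsilon_0)s$$

has $\phi(1)>0=\phi(0)$. For $0<y<\phi(1)$, put $t_y=\sup\{s:\phi(s)\le y\}$. The upward increments of $\phi$ have a uniform modulus of continuity. Therefore $\phi(t_y)=y$, we have $\phi>y$ on $(t_y,1]$, and $z$ is right-continuous at $t_y$.

Among the tame sets that contain $z(t_y)$ for uncountably many $y$, choose one, $S$, of least dimension $d$. We may take $S$ to be a bounded $C^1$ cell. If $d>0$, parametrize it by a tame $C^1$ embedding $\psi$ of an open set $\Omega\subset\mathbb R^d$.

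Apply Lemma 1 to the coordinate lines of $\psi$, with the other coordinates included among the parameters. For each function in $\mathcal U$, the exceptional points form a subset of $\mathbb R^d$ of dimension less than $d$, and these subsets form a tame family. Take their closures, intersect with a large closed ball, and add one fixed point. By (T3), their limit $Z$ along our sequence is tame, and $\dim Z<d$.

By the minimality of $d$, only countably many $y$ have $z(t_y)\in\psi(Z\cap\Omega)$. Discard them. (If $d=0$, discard nothing.) An uncountable set of reals contains a limit from the right of its own points. Hence there are remaining times $s$ and $t_l\downarrow s$ with

$$z(s),z(t_l)\in S,\qquad\phi(t_l)>\phi(s).\tag{12}$$

*Behavior at that time.* Suppose $d>0$, and let $(\tau,\tau_0)$ be a coordinate tangent vector of $S$ at $z(s)$. The point $\psi^{-1}(z(s))$ has positive distance from $Z$. So, along the ultrafilter, all tuples have motions following $(\tau,\tau_0)$ at $z(s)$, with one fixed constant $\Lambda$.

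For $t>s$, put $\mu=t-s$ and $(\Delta w,\Delta U)=z(t)-z(s)$. Apply Lemma 2 on $[s,t]$ with $A=1$, $\beta=\tau_0$ and $e=\Lambda\max|U_k-U(s)|$. For $\mathcal K$ take the ball about $\tau$ of radius $\Lambda\max|w_k-w(s)|$. Passing to the limit, with the help of (7) and (B1), gives

$$|\tau\cdot\Delta w+\tau_0r|\le C\mu(\mu^\nu+|\Delta U|)=o(\mu)\qquad(t\downarrow s).\tag{13}$$

Here $r\in[\mu/2,\mu]$ does not depend on the tangent vector. By linearity, (13) holds uniformly for all unit tangent vectors.

In particular, $(0,1)$ is not tangent to $S$ at $z(s)$. Thus $|\Delta U|\le C|\Delta w|$ along $t=t_l$. The secant $(\Delta w,\Delta U)$ is tangent up to $o(|\Delta w|)$, so (13) yields

$$|\Delta w|^2+r\Delta U=o(\mu|\Delta w|+|\Delta w|^2).$$

It follows first that $\Delta w=O(\mu)$. Since $r\le\mu$, it then follows that

$$\Delta U+|\Delta w|^2/\mu\le o(\mu).$$

This is also true, trivially, if $d=0$. Finally $2w(1)\cdot\Delta w-|w(1)|^2\mu\le|\Delta w|^2/\mu$, and so $\phi(t_l)-\phi(s)\le-\varepsilon_0\mu+o(\mu)$. This contradicts (12) and proves (11). ∎

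### A.4. *Windows of the algorithm*

**Lemma 4.** *For each energy $u$ there is $\delta>0$ with the following property. If $T$ is large, any $2^n$ points $(w_i,t_i)\in O\times[T,2T]$ admit vectors $\zeta_i$ with*

$$|\zeta_i|\le T^{-\delta},\qquad|\zeta_i-\zeta_j|\le T^\varepsilon\big(|w_i-w_j|+T^{-\delta}|t_i-t_j|/T\big),$$

$$|T\partial_tu+\zeta_i\cdot\nabla u|\le T^{-\delta}(1+|u|)^{1+\varepsilon/2}\quad\text{at }(w_i,t_i).$$

*Proof.* Let $L(T)$ be the infimum of the numbers that can replace $T^{-\delta}$ for all choices of points. It is finite, since we may take $\zeta_i=0$. Choose points, tamely in $T$, that need at least $L(T)/2$. Set $\zeta_i=Tw_i'/t_i'$.

By (T1), $t_i'$ has a limit in $[1,2]$, and $w_i'=O(T^{-1-\delta})$ for some $\delta>0$. Also $|w_i'-w_j'|\le C|w_i-w_j|/T$ and $|t_i'-t_j'|\le C|t_i-t_j|/T$. These give the first two bounds after $\delta$ is reduced.

For the third bound, note that

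$$T\partial_tu+\zeta_i\cdot\nabla u=\frac T{t_i'}\,\frac d{dT}u(w_i,t_i).$$

If $u(w_i,t_i)$ is bounded, the right side decays like a power of $T$. Otherwise it is $O(|u|)$, and $|u|$ grows like a positive power of $T$. In both cases the third bound holds for some $\delta>0$. Thus $L(T)$ decays like a power. ∎

For a large integer $T$, the *window* at $T$ is $[T,T+\ell]$ with $\ell=\lfloor T^{1-\varepsilon}\rfloor$. Put $\lambda=\ell/T$ and $u_k=u(w_k,k)$, and let $M$ be the maximum of $|u_k|$ on the window. Motions in a window refer to the function $u(w,T+T^{1-\varepsilon}s)$.

**Lemma 5.** *For each energy there are $\delta,c,C>0$ such that the following hold for large $T$, with*

$$\eta_T=C\lambda T^{-\delta}(1+M)^{1+\varepsilon/2},\qquad E_T=\eta_T+|u_{T+\ell}-u_T|.$$

*(a) For all $i<j$ in the window,*

$$u_j-u_i+\kappa|w_j-w_i|^2/\lambda\le\eta_T.\tag{14}$$

*(b) Suppose that every tuple of iterates in the window has a $\Lambda$-motion with $|v_i|\le P$ and $|\dot u_i-1|\le1/4$. Then $\Lambda E_T\ge c$ or $E_T\ge c\lambda/P^2$.*

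*Proof.* Write $\Delta_k=w_{k+1}-w_k$ and $b_k=\alpha_k(1+|\xi_k|)$. By (A1), (A2) and (1),

$$u(w_{k+1},k)-u_k\le k(-c_0|\Delta_k|^2+Cb_k|\Delta_k|).$$

For $t\in[k,k+1]$ we have $|\nabla u(w_{k+1},t)|\le Ck(|\Delta_k|+b_k)$ and $|u(w_{k+1},t)|\le|u_{k+1}|+C$. Lemma 4 therefore gives

$$|\partial_tu(w_{k+1},t)|\le Ck^{-\delta}(|\Delta_k|+b_k)+Ck^{-1-\delta}(1+|u_{k+1}|)^{1+\varepsilon/2}.$$

Adding the two contributions and absorbing the cross terms, we get

$$u_{k+1}-u_k+\kappa k|\Delta_k|^2\le Ckb_k^2+Ck^{-1-\delta}(1+|u_{k+1}|)^{1+\varepsilon/2}.\tag{15}$$

Take $\delta\le\varepsilon$, $U=\lambda u(w,T+\ell s)$ and $\rho_k=T/k$. We claim that the window is a block with

$$\sigma^2=C\lambda^2T^{-\delta}(1+M)^{1+\varepsilon/2}.$$

Condition (B1) follows from (6), because $T^{-a'}\ell^\theta\le T^{-2\varepsilon}$. Condition (B2) follows from (15), because $b_k\le CT^{-a'}$ and $\ell T^{-2a'}=(T^{-a'}\ell^\theta)^2\ell^{-\nu}$. Condition (B3) holds with the vectors $\lambda\zeta_i$ from Lemma 4.

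Lemma 3 now gives (a). For (b), changing the time unit from $T^{1-\varepsilon}$ to $\ell$ at most doubles $\Lambda$. Lemma 2 with $\beta=\lambda$ and $e=\lambda/4$ gives

$$\lambda/4\le CP\sqrt{\lambda E_T}+C\Lambda\lambda E_T.\qquad∎$$

Since $M=O(T)$, we also have

$$\eta_T=o(1+M),\qquad M\le\max(|u_T|,|u_{T+\ell}|)+\eta_T.\tag{16}$$

### A.5. *Proof of Theorem 1*

We cover the run by consecutive windows.

*Step 1: some energy is bounded along the run.* Suppose that $u_k=O(k^r)$ with $0<r\le1$, as is initially true for $r=1$. We find another energy that is $O(k^{r'})$, where $r'=\max(r-\varepsilon/2,0)$. Finitely many repetitions then complete the step.

Apply Lemma 1 to the functions $u(w,T+T^{1-\varepsilon}s)$ and the curve $y\mapsto(0,y)$, and add $0$ to the exceptional sets $B_T$. For large $T$, their elements are finitely many tame functions of $T$. Keep those that are $O(T^r)$. Call two of them equivalent if they differ by $O(T^{r'})$, and choose representatives $c_1<\dots<c_J$. The normalized gaps $(c_{j+1}-c_j)/T^{r'}$ eventually increase strictly to infinity.

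At the start of a window, let $c_j(T)$ be a representative nearest to $u_T$. Put $\tilde u=u-c_j(t)$ and $h=|\tilde u_T|$, so that $h=O(T^r)$. We claim that, for a large constant $K$ and all large $T$,

$$h\ge KT^{r'}\quad\Longrightarrow\quad\tilde u_{T+\ell}\le\tilde u_T-5\lambda h.\tag{17}$$

Suppose that (17) fails, and let $M,\eta_T,E_T$ refer to $\tilde u$. By (14) and (16),

$$M\le2h,\qquad E_T\le5\lambda h+2\eta_T=o(h),\qquad\eta_T=o(\lambda h^2).$$

For large $K$ we have $\mathrm{dist}(u_T,B_T)\ge h/2$. Lemma 1 thus provides motions following $(0,1)$ at $(0,u_T)$, with $\Lambda\le C/h$ and $|v_i|\le C/h$.

Within the window, $|u_k-u_T|\le E_T+CT^{r-\varepsilon}$ and $T^{1-\varepsilon}|c_j'|\le CT^{r-\varepsilon}$. Both quantities are $o(h)$. The rates of $\tilde u$ are therefore $1+o(1)$. Since $\Lambda E_T=o(1)$, Lemma 5(b) gives $E_T\ge c\lambda h^2$. This is impossible when $K$ is large, which proves (17).

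Put $y=\tilde u_T/T^{r'}$ and $y^+=\tilde u_{T+\ell}/(T+\ell)^{r'}$. From (14), (16) and (17),

$$y^+\le\max(y,2K),\qquad\text{and}\qquad y^+\le(1+\lambda)^2y\ \text{ if }y\le-K.$$

The first inequality and the growth of the gaps show that the nearest index $j$ cannot increase. It is therefore eventually constant, and $y$ is bounded above. If $y\le-K$ at some later window, the second inequality makes $|y|$ grow at least like $T^2$, contrary to $\tilde u=O(T)$. So $y$ is bounded, and (16) extends the bound to all indices.

*Step 2: a Łojasiewicz-type bound.* From now on $u_k$ is bounded, so $\eta_T\le C\lambda T^{-\delta}$.

For each tuple in the domain of $u(w,T+T^{1-\varepsilon}s)$, take the infimum of $\max_i|v_i|$ over the $T^{\varepsilon/2}$-motions following $(0,1)$ at $(0,y)$. Let $P(T,y)\in[0,\infty]$ be the supremum of these numbers. Where $P$ is finite, choose tamely a tuple $(w_i,s_i)$ that needs at least $P/2$.

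By Lemma 1 and its proof, there are tame finite sets $B'_T$ such that, when $\mathrm{dist}(y,B'_T)>CT^{-\varepsilon/2}$, the number $P$ is finite and the $y$-derivative of the chosen tuple is an admissible motion. For such $y$,

$$P(T,y)\le2\sum_i|\partial_yw_i(T,y)|.$$

The integral of the right side over $y$ is bounded uniformly in $T$. Indeed, each coordinate of $w_i$ is bounded and has a bounded number of monotone pieces. The elements of $B'_T$ have limits in $[-\infty,\infty]$. By Fatou's lemma, the tame function $P_\infty(y)=\lim_TP(T,y)$ is integrable.

Let $T_0(y)$ be the threshold beyond which $P(T,y)\le P_\infty(y)+1$. It is tame as well. Both functions are locally bounded outside a nonempty finite set $Y$. Put $d(y)=\mathrm{dist}(y,Y)$. By (T1), on any bounded interval,

$$P_\infty(y)+2\le Cd(y)^{p-1},\qquad T_0(y)\le Cd(y)^{-N}$$

for some $p\in(0,1/2]$ and $N>0$. Reduce $\delta$ below $1/N$.

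If $d(u_T)\ge T^{-\delta}$, all tuples in the window have $T^{\varepsilon/2}$-motions with $|v_i|\le Cd(u_T)^{p-1}$. Their rates are within $T^{\varepsilon/2}E_T$ of $1$. So either $E_T\ge cT^{-\varepsilon/2}\ge c\lambda$, or Lemma 5(b) gives $E_T\ge c\lambda d(u_T)^{2-2p}$. If $d(u_T)<T^{-\delta}$, then $d(u_T)^{2-2p}\le T^{-\delta}$.

Let $R_T$ be the maximum of $|w_k-w_T|$ on the window. Combining these cases with (14), we obtain

$$u_T-u_{T+\ell}+C\lambda T^{-\delta}\ge c\big[\lambda\,d(u_T)^{2-2p}+R_T^2/\lambda\big].\tag{18}$$

*Step 3: convergence.* The quantity $\lambda T^{-\delta}$ is comparable to $T^{-\delta}-(T+\ell)^{-\delta}$. For large $C'$, the sequence $u_T+C'T^{-\delta}$ therefore decreases strictly along the windows, to a limit $u_*$. The sum of the $\lambda$'s diverges, so (18) forces $u_*\in Y$.

Put $H_T=u_T+C'T^{-\delta}-u_*>0$. Eventually $H_T^{2-2p}\le C[d(u_T)^{2-2p}+T^{-\delta}]$, and hence

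$$H_T-H_{T+\ell}\ge c\big[\lambda H_T^{2-2p}+R_T^2/\lambda\big]\ge cR_TH_T^{1-p}.$$

Concavity gives $R_T\le C(H_T^p-H_{T+\ell}^p)$. Thus the $R_T$ are summable, and $w_k$ converges.

*Step 4: the limit.* Since $q>2$, the martingale strong law gives $\sum_{k\le2T}|\xi_k|^2=O(T)$ almost surely. In the rest of this step, sums run over $T\le k<2T$.

Summing (15) gives $T\sum|\Delta_k|^2=O(T^{2-2a})$. By the Cauchy–Schwarz inequality and (1),

$$\sum\gamma_k|\nabla J_2(w_k)|=O(T^{1-a})=O\Big(\sum\alpha_k\Big).$$

If $b<a$, this implies $\nabla J_2(w_*)=0$. For $\tau$ as in the theorem, summing (1) and using (6) yields

$$\sum\alpha_k\,\tau\cdot\nabla J_1(w_k)\ge-o(1)-o\Big(\sum\alpha_k\Big).$$

Since $\sum\alpha_k$ is bounded away from zero, (2) follows. ∎

### A.6. *Proof of Theorem 2*

Put $S_k=W_k^TW_k-I$. Near orthonormality, (3) gives

$$S_{k+1}=(1-2\gamma)S_k+O(\|S_k\|^2+\alpha_k).$$

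For (4), the linear term multiplies the diagonal entries by $1-2\gamma$ and the other entries by $1-\gamma$. Both linear maps are contractions. So for either algorithm, if $S_{k_0}$ is small and $k_0$ is large, $S_k$ stays small and tends to zero. If $S_{k_0}=0$, then

$$\|S_k\|\le C\alpha_k\qquad(k\ge k_0).\tag{19}$$

The segments of the run eventually lie in $O=\{\|W^TW-I\|<\rho\}$. On this set $\nabla^2J_2\preceq(2+3\rho)I$, so (A2) holds for small $\rho$. The criterion $J_1$ is analytic near $\bar O$ in cases (i) and (ii), and piecewise linear in case (iii). The noise is bounded. Theorem 1 gives convergence.

If $\tau$ is tangent to the constraint manifold at $W_*$, then

$$\langle\tau,\nabla J_2(W)\rangle=\tfrac12\langle W^T\tau+\tau^TW,\ W^TW-I\rangle=o(\|\nabla J_2(W)\|).$$

Applying (2) to $\pm\tau$ proves criticality in cases (i) and (ii). ∎

## Appendix B

*Proof of Theorem 3.* Boundedness and asymptotic orthonormality follow from (19). The inputs constructed below satisfy (i) or (ii) of Theorem 2, which gives the last assertion. It remains to prove nonconvergence.

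Later neurons do not affect earlier ones. We may therefore assume that $m\ge2$ is the least integer with $m(1-a)\ge1/2$. The auxiliary notation in this appendix is independent of Appendix A.

### B.1. *Reduction to an orthonormal frame*

Let $Q_k=[q_1,\dots,q_m]$ be the Gram–Schmidt orthonormalization of $W_k$. The constraint step in (4) multiplies $W_k$ on the right by an upper triangular matrix with positive diagonal. It therefore leaves $Q_k$ unchanged. By (19), $W_k=Q_k+O(\alpha_k)$.

Put $h(w)=\mp E\{f(w^Tx)\}$ and $G_j=\nabla h(q_j)$. Differentiating the Gram–Schmidt map, as in [20], gives

$$q_j(k+1)=q_j(k)+\alpha_k[\Phi_j+\xi_{j,k}+O(\alpha_k)],\tag{20}$$

$$\Phi_j=-G_j+(q_j\cdot G_j)q_j+\sum_{i<j}c_{ij}q_i,\qquad c_{ij}=q_i\cdot G_j+q_j\cdot G_i.$$

The $\xi_{j,k}$ are bounded martingale differences. The drift $\Phi_j$ depends only on the restriction of $h$ to the unit sphere.

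### B.2. *The input distribution*

Define

$$s=\frac1{2(1-a)}-(m-1)\in(0,1],\qquad p_{m-1}=\lfloor2/s\rfloor,\qquad p_j=1\quad(j<m-1).$$

Let $D=\mathrm{diag}(m+1,2m+2)$. Write $w_1,\dots,w_n$ for the coordinates of $w$ in the basis $e_1,\dots,e_n$, and set $w_0=0$.

For neuron $j<m$, put $v=w_{m+1+j}$ and $y=(w_{j+1},w_{j+2})$. Let $r$ collect the remaining coordinates of index greater than $j$. Set

$$H_j=\frac{v^{p_j+2}}{p_j+2}+\frac{p_j}2v^{p_j}y^TDy+\frac12|r|^2+w_{j-1}(w_{j+1}+w_{j+2}).$$

For neuron $m$, put $\omega=(w_m,w_{m+1})$, and let $r$ collect the coordinates of index greater than $m+1$. Set

$$H_m=\tfrac12|r|^2+w_{m-1}w_m.$$

We write $v_j,y_j,r_j$ for these coordinates of $q_j$, and $\omega$ for those of $q_m$.

Take a polynomial $\Pi$ that vanishes to a high order $K$ at $0$ and $-1$, and such that $\Pi-1$ vanishes to order $K$ at $1$. The polynomial

$$H(w)=\sum_{j<m}[\Pi(w_j)H_j(w)+\Pi(-w_j)H_j(-w)]+\Pi(w_m^2+w_{m+1}^2)H_m(w)$$

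is even. On the sphere it agrees to order $K$ with $H_j$ at $e_j$ for $j<m$, and with $H_m$ along the unit circle of $\mathrm{span}(e_m,e_{m+1})$.

We now realize $H$ as a criterion. By the Funk–Hecke formula [16], the kernel $f(Rw^Tx)$ on the unit sphere multiplies the harmonics of degree $l$ by a scalar. For $f=|t|$, this scalar is nonzero for every even $l$ [16]. For analytic $f$ it is analytic in $R$. It is not identically zero for even $l$, because $f$ has a Taylor term of even degree at least $l$, and such monomials have positive multipliers.

Choose $R$ so that the finitely many multipliers needed for $H$ are nonzero, and invert them. We obtain a density $1+\varrho P$ on the sphere of radius $R$, where $P$ is a polynomial of mean zero and $\varrho>0$ is small, for which

$$h=\text{const}+\varrho H\quad\text{on the unit sphere}.$$

We absorb $\varrho$ into $\alpha$ and rescale the noise accordingly.

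### B.3. *The size of the fluctuations*

For $j<m$, define

$$\tau=\frac{\alpha k^{1-a}}{1-a},\qquad\chi_j=(p_j\tau)^{-1/p_j},\qquad\beta_j=\tau^{j-1}k^{1/2-a}\sqrt{\log\log k}.$$

Abbreviate $\chi=\chi_{m-1}$ and $\beta=\beta_{m-1}$. Then $\beta$ has the order $\tau^{-s}\sqrt{\log\log k}$. Since $1/p_{m-1}<s\le2/p_{m-1}$, every ratio $\beta_j/\chi_j$ is bounded by a negative power of $k$, and

$$\chi^2=o(\beta),\qquad\tau\beta\to\infty.\tag{21}$$

Start at time $k_0$ from $q_j=(1-\chi_j^2)^{1/2}e_j+\chi_je_{m+1+j}$ for $j<m$, and $q_m=e_m$. Let $\Omega_0$ be the event that

$$\Big|\sum_{k\le i<l}\alpha_i\xi_{j,i}\Big|\le\min\{C_0\beta_1(k),\ \alpha_k\sqrt{l-k}\,\log k\}\tag{22}$$

for all $j$ and all $l>k\ge k_0$. If $C_0$ is large, then $P(\Omega_0)\to1$ as $k_0\to\infty$. For the first bound, apply the maximal Azuma inequality at dyadic $k$. For the second, use a union bound over $l\le2k$; larger $l$ are covered by the first bound.

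Fix a small $\delta>0$. We claim that on $\Omega_0$, for large $k_0$ and suitable constants $C_j$, we have at all times

$$\begin{gathered}|v_j-\chi_j|\le k^{-\delta}\chi_j,\qquad|y_j|\le C_j\beta_j,\qquad|r_j|\le k^\delta\tau^{-1/2}\beta_j\qquad(j<m),\\ |r_m|\le3\chi.\end{gathered}\tag{23}$$

We first compute the drift while (23) holds. Each neuron is then within $O(\chi)$ of its reference point or circle. For large $K$ we may replace $G_j$ by $\nabla H_j(q_j)$, at the cost of another $O(\alpha_k)$ in (20). These errors are $O(k^{-2\delta}\beta_1/\tau)$, since $a>1/2$.

Let $i<j<m$. Then $q_i-e_i=O(1/\tau)$. Expanding $q_i\cdot q_j=0$ gives, by induction on $j$,

$$(q_j)_i=-(q_i)_j+O(k^{-2\delta}\beta_{j-1}).$$

The formula for $H_j$ now gives

$$q_j\cdot G_j=O(k^{-2\delta}/\tau),\qquad c_{ij}=O(\beta_j).$$

The components of $q_i$ in the $v$ and $y$ coordinates of neuron $j$ are $O(\beta_j/\tau)$. Its components in the $r$ coordinates are $O(1/\tau)$.

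Let $z_j$ be the first component of $y_j$, and put $z_0=0$ and $\mathbf 1=(1,1)^T$. Use a dot for the drift in (20), including its errors. For $j<m$ we have obtained

$$\begin{aligned}\dot v_j&=-v_j^{p_j+1}+O(k^{-2\delta}\chi_j/\tau),\\ \dot y_j&=-Dy_j/\tau+z_{j-1}\mathbf 1+O(k^{-\delta}\beta_j/\tau),\\ \dot r_j&=-r_j+O(\beta_j/\tau).\end{aligned}\tag{24}$$

For the last neuron, write $y=y_{m-1}$ and $e=(1,0)^T$. Orthogonality and (21) give $(q_m)_{m-1}=-y\cdot\omega+o(\beta)$. Also $c_{m-1,m}=e\cdot\omega+o(1)$. Therefore $|\dot r_m+r_m|\le(1+o(1))\chi$, and

$$\dot\omega=(y\cdot\omega)e+(e\cdot\omega)y-2(y\cdot\omega)(e\cdot\omega)\omega+o(\beta).\tag{25}$$

We now use variation of constants up to the first failure of (23). The noise is estimated by summation by parts and (22). Below, $\tau_k\le\tau_l$ are the values of $\tau$ at two steps.

- Since $d\chi_j/d\tau=-\chi_j^{p_j+1}$, the linear propagator for $v_j-\chi_j$ is $O((\tau_k/\tau_l)^{1+1/p_j})$. The remaining forcing is $O(k^{-2\delta}\chi_j/\tau)$, and $\beta_1=O(k^{-2\delta}\chi_j)$. Hence $|v_j-\chi_j|=O(k^{-2\delta}\chi_j)$.
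- The propagator for $y_j$ is $O((\tau_k/\tau_l)^{m+1})$, and $\tau^m\beta_j$ is increasing. Hence $|y_j|\le C(C_0+C_{j-1}+o(1))\beta_j$, with $C$ independent of $C_j$.
- The propagator for $r_j$ is $O(e^{-(\tau_l-\tau_k)})$. For $j<m$ this gives $|r_j|=O(\beta_j/\tau+\sqrt{\alpha_k}\log k)=o(k^\delta\tau^{-1/2}\beta_j)$. It also gives $|r_m|\le(1+o(1))\chi$.

Choose $C_1,\dots,C_{m-1}$ successively, and then take $k_0$ large. Every bound in (23) is strictly improved, so no first failure occurs. This proves the claim.

### B.4. *The last neuron does not converge*

On $\Omega_0$ we have $q_1\to e_1$. The conditional covariance of the noise in $y_1$ therefore converges. Its limit is positive definite, because the input density is positive.

For large $T$, use the time variable $t=\tau(k)/\tau(T)\in[1,2]$ and define, with linear interpolation,

$$Y_{j,T}(t)=\frac{y_j(k)}{\beta_j(T)},\qquad B_T(t)=\frac1{\beta_1(T)}\sum_{T\le i<k}\alpha_i\,\xi^{\,y}_{1,i}.$$

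Here $\xi^{\,y}_{1,i}$ is the part of the noise in the coordinates $y_1$.

We use Strassen's law for scalar martingales [17, 24]. Suppose that $M_k$ has bounded increments whose conditional variances tend to $\sigma^2>0$. Then the paths $M_{uT}/(2\sigma^2T\log\log T)^{1/2}$ are almost surely relatively compact on bounded intervals of $u$. Their cluster points are the functions $\int_0^u\psi$ with $\int\psi^2\le1$.

To apply this on $\Omega_0$, replace the noise after a first failure of (23) by independent copies of the noise at $e_1$. Fix a countable dense set of unit vectors $d\in\mathbb R^2$. Summation by parts shows that, almost surely on $\Omega_0$, the family $B_T$ is relatively compact and has the following two properties, with constants independent of $d$ and $\eta\in(0,1)$:

$$\begin{aligned}&|B(1+\eta)|\le C\sqrt\eta&&\text{for every cluster point }B,\\ &d\cdot B(1+\eta)\ge c\sqrt\eta&&\text{for some cluster point }B.\end{aligned}\tag{26}$$

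By the first property, the second extends to every unit vector $d$, with $c/2$ in place of $c$.

Take any cluster point $B$. By (23) and (24), the $Y_{j,T}$ converge along a further subsequence. Their limits satisfy $|Y_j|\le C_j$ and

$$dY_1=-DY_1\,\frac{dt}t+dB,\qquad Y_j'=-\frac{DY_j}t+Z_{j-1}\mathbf 1\quad(1<j<m),\tag{27}$$

where $Z_j$ is the first component of $Y_j$.

Suppose that $W_k$ converges. Then $\omega$ tends to a unit vector $\omega_*$. Let $\omega_*^\perp$ be a unit vector perpendicular to it. By (25),

$$\omega_*^\perp\cdot\dot\omega=d_*\cdot y_{m-1}+o(\beta),\qquad d_*=(e\cdot\omega_*^\perp)\omega_*+(e\cdot\omega_*)\omega_*^\perp,$$

and $|d_*|=1$. Sum this relation over any subinterval of $1\le t\le2$, and divide by $\tau(T)\beta(T)$, which tends to infinity. The increments of $\omega$ and the noise sums are bounded. Hence

$$d_*\cdot Y_{m-1}\equiv0.\tag{28}$$

If $m=2$, then (27) and (28) show that $d_*\cdot B$ is Lipschitz, with a constant independent of the cluster point.

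If $m\ge3$, write $Y_{m-1}=\phi(t)(b_1,b_2)^T$, where $(b_1,b_2)$ is a unit vector perpendicular to $d_*$. Subtracting the two components of its equation in (27) gives

$$(b_1-b_2)\phi'+(m+1)(b_1-2b_2)\phi/t=0.$$

The two coefficients cannot both vanish. So $\phi$ is zero, or is a bounded multiple of a power of $t$ whose exponent depends only on $d_*$. The identity $Z_{j-1}=Z_j'+(m+1)Z_j/t$ gives the same conclusion for $Z_{m-2},\dots,Z_1$. By (27), the first component of $B$ is Lipschitz, again with a constant independent of the cluster point.

In both cases there are a unit vector $d$ and a number $L$ such that $|d\cdot B(1+\eta)|\le L\eta$ for every cluster point $B$ and every $\eta\in(0,1)$. For small $\eta$ this contradicts (26). Thus $W_k$ almost surely fails to converge on $\Omega_0$, and $P(\Omega_0)\to1$. ∎
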